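# What Bi-level Descent Aggregation Optimizes on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level Descent Aggregation (BDA) adds the upper-level gradient, with weight $c/k$, to the $k$-th lower-level step, so that the unrolled objective $\varphi_K$ approaches the optimistic value. In few-shot classification with linearly independent features, however, the lower level has no minimizer and the relaxed optimistic value is identically zero. We determine what BDA optimizes there. For softmax regression on any data set, $\varphi_K$ converges to $-\sum_j\ln(1-\bar\lambda_{[j]}/c)\in[0,\infty]$, where $\bar\lambda_{[j]}$ is the Lagrange multiplier of the $j$-th validation example in an explicit max-margin problem. Among weights $ck^{-p}$ the exponent $p=1$ is critical, and on separable data we identify the limits on both sides of it. For independent features, we obtain the sharp uniform rate $\ln\ln K/\ln K$ and prove that the hypergradients converge wherever the limit is finite. At a kink they converge to an average of the gradients of the smooth pieces, with determinantal weights. Limits of stationary points are Clarke stationary when at most one constraint is degenerate, and this can fail with two. Finally, although BDA trains on the validation examples, its limit objective bounds their leave-one-out loss.

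## 1 Introduction

Optimistic Bi-Level Optimization (BLO) is the problem

$$\min_{x\in\mathcal X}\varphi(x),\qquad \varphi(x)=\inf_{y\in\mathcal S(x)}F(x,y),\qquad \mathcal S(x)=\arg\min_y f(x,y),\tag{1}$$

with Upper-Level (UL) objective $F$ and Lower-Level (LL) objective $f$. To handle sets $\mathcal S(x)$ with more than one point, Liu, Mu, Yuan, Zeng and Zhang [1], [2] introduced BDA. It minimizes $\varphi_K(x)=F(x,y_K(x))$, where

$$y_{k+1}=y_k-b_k\nabla_yf(x,y_k)-c\,k^{-p}\,\nabla_yF(x,y_k),\qquad k\ge1.\tag{2}$$

In the notation of [1], $b_k=(1-\mu)s_l\beta_{k-1}$, $c=\mu s_u$ and $p=1$. We take the projection to be inactive, as suggested in [1, Remark 1]. Under convexity and either compactness or level-boundedness, [1] proves $\varphi_K\to\varphi$ and deduces the convergence of minimizers. Its stationarity theorem also requires a strongly convex LL objective.

One of the main applications in [1] is few-shot learning. There $x$ is a feature map, $y$ is a softmax classifier, and $f$ and $F$ are the training and validation losses. A few examples in a high-dimensional feature space are typically linearly independent, and then $\mathcal S(x)$ is empty. Relaxing (1) to

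$$\varphi_{\rm rel}(x)=\lim_{t\downarrow0}\ \inf\{F(x,y):f(x,y)\le\inf f(x,\cdot)+t\}$$

gives $\varphi_{\rm rel}(x)=0$, because one classifier can fit both sets. The optimistic model thus expresses no preference between such representations, yet BDA learns useful ones [1, Section 8.3]. We ask which function of $x$ it minimizes as $K\to\infty$.

The answer involves a max-margin problem in which the training margins must be at least $1$ and the validation margins are treated as in Table 1. Let $\bar\lambda_{[j]}$ be the total multiplier of validation example $j$ in that problem.

**Table 1.** Limits of BDA on separable data.

| Exponent | Validation margins | Limit of the unrolled objective |
|---|---|---|
| $0<p<1$ | at least $1-p$ | $K^{1-p}\varphi_K\to\sum_j\bar\lambda_{[j]}/c$ |
| $p=1$ | at least $0$, with violations priced at $c$ | $\varphi_K\to-\sum_j\ln(1-\bar\lambda_{[j]}/c)$ |
| $p>1$ | unconstrained | $\varphi_K/\ln K\to$ validation perceptron loss of the training-only classifier |

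Our contributions are the following.

- We prove the limits in Table 1 for any number of classes, with no genericity assumption (Theorem 1 and Corollary 1). For $p=1$ we also remove separability (Theorem 5).
- For independent features, we prove a sharp uniform rate and the convergence of global and local minimizers (Theorem 2 and Example 2).
- In the same setting, we compute the limit of the hypergradients, including at kinks (Theorem 3). We prove Clarke stationarity under a condition that cannot be weakened from one degenerate constraint to two (Theorem 4 and Example 2).
- We show that the limit objective bounds a leave-one-out loss. For $p<1$ it also bounds the number of leave-one-out errors, which it does not do for $p=1$ (Proposition 1).

## 2 Unrolling and Implicit Bias: A Brief Review

Analyses of unrolled differentiation usually start from an LL solution. It is unique in [3] and the fixed point of a contraction in [4]. Time-varying and nonsmooth iterations are treated in [5], [6]. Recent work handles non-singleton solution sets under Polyak–Łojasiewicz conditions [7], [8], and Vicol et al. [9] study which solution overparameterized bi-level methods select. Zhang and Razaviyayn [10] bound the cost of optimizing an unrolled objective at a finite horizon. These results do not identify the limit of $\varphi_K$ when the inner iterates diverge.

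Divergent iterates are well understood for a single logistic loss. Soudry et al. [11] prove that gradient descent on separable binary data follows the max-margin direction, with a hierarchy of further max-margin problems on degenerate data. Fixed example weights do not change this direction [14]. Ji and Telgarsky treat nonseparable data [12], and they interpret the iteration as mirror descent on a dual problem [13].

For BDA the direction alone does not determine $\varphi_K$. When the limit is finite at $p=1$, the validation examples that contribute to it lie exactly on the limiting decision boundary. We therefore need the individual multipliers and their derivatives in $x$.

Several ingredients are borrowed. The dual viewpoint is that of [13]. Lemma 2 and the entropy selection in Theorem 1 adapt the Bregman argument for Hessian Riemannian flows [15]. Problem (16) is a dual counterpart of the second level of the hierarchy in [11]. Section 7.3 uses the decomposition of [12], and Proposition 1 follows the leave-one-out idea of [16].

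## 3 Descent Aggregation for Softmax Regression

Consider an example $i\in\mathcal D_{\rm tr}\cup\mathcal D_{\rm val}$ and one of its wrong classes. The score of the true class minus the score of that class is a linear form $\langle a_r(x),y\rangle$. We call $r$ a *row*, write $I_i$ for the rows of example $i$, and stack the $a_r^\top$ into a matrix $A=A(x)$. Then

$$f=\sum_{i\in\mathcal D_{\rm tr}}\ell_i(Ay),\qquad F=\sum_{j\in\mathcal D_{\rm val}}\ell_j(Ay),\qquad \ell_i(z)=\ln\Big(1+\sum_{r\in I_i}e^{-z_r}\Big).\tag{3}$$

The Gram matrix $Q=AA^\top$ is positive definite exactly when the feature vectors are linearly independent. The proofs use only the form (3), so several tasks are covered by a block-diagonal $A$.

**Assumption 1.** The map $A$ is $C^1$ on an open set $\mathcal U$, and $y_1$ does not depend on $x$. Moreover $c>0$, $\inf_k b_k>0$, $|b_{k+1}-b_k|=O(k^{-2})$ and $b_kL_f+cL_F\le1$. Here $L_f$ and $L_F$ are Lipschitz constants of $\nabla_yf(x,\cdot)$ and $\nabla_yF(x,\cdot)$ for all $x\in\mathcal U$.

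These step-size conditions follow from those of [1, Theorem 5]. They give $b_k=b+O(1/k)$ for some $b>0$. Assumption 1 is in force throughout, and $0<p\le1$ except in Corollary 1.

Set $\theta_r=1$ and $c_r=b$ on training rows. Set $\theta_r=(1-p)_+$ and $c_r=c$ on validation rows. We write $\theta_i,c_i$ for the common values on $I_i$. An example and its rows are *hard* if $\theta_i>0$ and *soft* otherwise.

**Assumption 2.** Some $w^\circ$ satisfies $\langle a_r,w^\circ\rangle\ge1$ on all hard rows.

For $p=1$ this says that the training set is separable. If $Q\succ0$, it holds for every $p$, with $w^\circ=A^\top Q^{-1}\mathbf 1$.

Put $\chi_j(w)=\max_{r\in I_j}(\theta_r-\langle a_r,w\rangle)_+$, and let $\bar w$ solve

$$\min_w\ \tfrac12\|w\|^2+c\sum_{j\ \rm soft}\chi_j(w)\quad\text{s.t.}\quad\langle a_r,w\rangle\ge\theta_r\ \text{ on hard rows}.\tag{4}$$

Let $w_0$ be the solution when all validation examples are deleted. With $\lambda_{[j]}=\sum_{r\in I_j}\lambda_r$, the dual of (4) is

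$$\min_{\lambda\in\Lambda}D(\lambda),\qquad D(\lambda)=\tfrac12\lambda^\top Q\lambda-\theta^\top\lambda,\qquad\Lambda=\{\lambda\ge0:\lambda_{[j]}\le c\text{ for soft }j\}.\tag{5}$$

The inequality $\|A^\top\lambda\|\|w^\circ\|\ge\langle\lambda,Aw^\circ\rangle$ shows that $D$ is coercive on $\Lambda$. Every minimizer satisfies $A^\top\lambda=\bar w$, so all minimizers also share the value of $\theta^\top\lambda$.

For each soft $j$, append to $\lambda$ a *slack* coordinate $c-\lambda_{[j]}$, with $c_r=c$. Let $\sum^+$ run over rows and slacks, and define

$$H(\lambda)=\sum\nolimits^+\lambda_r\Big(\ln\frac{\lambda_r}{c_r}-1\Big),\qquad \mathrm{KL}(\nu,\lambda)=\sum\nolimits^+\Big(\nu_r\ln\frac{\nu_r}{\lambda_r}-\nu_r+\lambda_r\Big).$$

Let $\bar\lambda(x)$ be the unique minimizer of the strictly convex function $H$ among the solutions of (5). The rescaled objective and its claimed limit are

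$$\Phi_K=K^{1-p}\varphi_K,\qquad \Phi(x)=\Gamma(\bar\lambda(x)),\qquad
\Gamma(\lambda)=\begin{cases}\sum_{j\in\mathcal D_{\rm val}}\lambda_{[j]}/c,&p<1,\\[2pt]-\sum_{j\in\mathcal D_{\rm val}}\ln(1-\lambda_{[j]}/c),&p=1.\end{cases}$$

Thus $\Phi(x)=\infty$ exactly when a slack of $\bar\lambda(x)$ vanishes.

## 4 A Convergence Recipe in Logarithmic Time

The analysis has two steps. We first show that in the time $\tau=\ln k$, BDA follows an autonomous flow up to an exponentially small error. We then show that every such flow solves (5). Below, $C$ and $\epsilon$ are positive constants that may change from line to line.

### 4.1 Reduction to a Flow

Define the convex function

$$G(z)=\sum_{r\ \rm hard}c_re^{-z_r}+c\sum_{j\ \rm soft}\big(1+\ell_j(z)\big),\qquad m=-\nabla G.$$

On hard rows $m_r=c_re^{-z_r}$. On the rows of a soft example $j$ we have $m_r=ce^{-z_r-\ell_j(z)}$, with slack $ce^{-\ell_j(z)}$. Hence $m$ is a bijection onto the interior of $\Lambda$, with inverse

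$$z_r=\ln\frac{c_r}{\lambda_r}\quad(r\text{ hard}),\qquad z_r=\ln\frac{c-\lambda_{[j]}}{\lambda_r}\quad(r\in I_j,\ j\text{ soft}).\tag{6}$$

Substitution gives

$$\mathrm{KL}(\nu,m(z))=H(\nu)+\langle\nu,z\rangle+G(z),\qquad\nu\in\Lambda.\tag{7}$$

Let $y(\tau)$ be the piecewise linear curve with $y(\ln k)=y_k$, and put

$$z(\tau)=Ay(\tau)-\tau\theta,\qquad\lambda(\tau)=m(z(\tau)).$$

We then have the exact identity

$$\Phi_K=\Gamma_K(\lambda(\ln K)).\tag{8}$$

Here $\Gamma_K=\Gamma$ if $p=1$. If $p<1$, then $\Gamma_K(\lambda)=\sum_jK^{1-p}\ln(1+K^{p-1}\lambda_{[j]}/c)$, and $\Gamma_K-\Gamma$ and its gradient are $O(K^{p-1})$ on bounded subsets of $\Lambda$.

A dot denotes $d/d\tau$, and differential relations hold almost everywhere. A prime denotes the derivative in $x$ along a fixed direction.

**Lemma 1.** *Under Assumption 2,*

$$\dot y=A^\top\lambda+O(e^{-\epsilon\tau}),\qquad\dot z=Q\lambda-\theta+O(e^{-\epsilon\tau}).\tag{9}$$

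*On a compact subset of $\mathcal U$ where $Q\succ0$, the constants are uniform. On such a set, $Z=z'$ and $u=\lambda'=-\nabla^2G(z)Z$ satisfy, also uniformly,*

$$\dot Z=Q'\lambda+Qu+O(e^{-\epsilon\tau}),\qquad\|Z(\tau)\|\le C\Big(1+\int_0^\tau\|\lambda\|\Big).\tag{10}$$

*Proof.* Step (2) is a unit gradient step on $\phi_k=b_kf+ck^{-p}F$, which is nonnegative, convex and $1$-smooth. The standard inequality for such a step [17, Chapter 10] is

$$2\phi_k(y_{k+1})\le2\phi_k(v)+\|y_k-v\|^2-\|y_{k+1}-v\|^2\qquad\text{for all }v.$$

At $v=w^\circ\ln K$, hard losses are $O(1/K)$ and soft losses are $O(\ln K)$. Summation gives $\sum_{k<K}\phi_k(y_{k+1})=O(\ln^2K)$.

The choice $v=y_k$ gives $\phi_k(y_{k+1})\le\phi_k(y_k)$. Also $\phi_{k+1}\le(1+Ck^{-2})\phi_k$. Hence $\phi_K(y_K)\le C\phi_k(y_{k+1})$ for all $k<K$, and

$$\phi_K(y_K)=O(K^{-1}\ln^2K).\tag{11}$$

For hard $i$ this says $\ell_i(Ay_k)=O(k^{-\theta_i}\ln^2k)$. Since $\sum_{r\in I_i}e^{-\langle a_r,y\rangle}=e^{\ell_i(Ay)}-1$, the points $z^k=z(\ln k)$ satisfy $m(z^k)=O(\ln^2k)$.

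Put $h_k=\ln(1+1/k)$ and write $\phi_k(y)=h_kG_k(Ay-\theta\ln k)$. The function $G_k$ does not depend on $x$, and its term for example $i$ is

$$(1+O(1/k))\,c_ik^{\theta_i}\ln\Big(1+k^{-\theta_i}\sum_{r\in I_i}e^{-z_r}\Big),$$

with a prefactor independent of $z$. By the bound on $m(z^k)$, the first and second derivatives of $G_k$ and $G$ at $z^k$ differ by $O(k^{-\epsilon})$. The iteration reads

$$y_{k+1}-y_k=-h_kA^\top\nabla G_k(z^k),\qquad z^{k+1}-z^k=-h_k\big(Q\nabla G_k(z^k)+\theta\big).$$

Thus $\|z^{k+1}-z^k\|=O(k^{-1}\ln^2k)$, and $\nabla G$ and $\nabla^2G$ vary by $O(k^{-1}\ln^4k)$ along this segment. The corresponding time interval has length $h_k$, which proves (9). The constants depend on $x$ only through bounds on $A$ and $w^\circ$.

Now let $Q\succ0$. Differentiation in $x$ gives

$$Z^{k+1}=\big(I-h_kQ\nabla^2G_k(z^k)\big)Z^k-h_kQ'\nabla G_k(z^k).$$

The symmetric matrix $h_kQ^{1/2}\nabla^2G_k(z^k)Q^{1/2}$ has the same nonzero eigenvalues as $\nabla^2\phi_k(y_k)$, and these lie in $(0,1]$. So the matrix multiplying $Z^k$ is nonexpansive for the norm $\|Q^{-1/2}\cdot\|$. It follows that $Z^k=O(\ln^3k)$ and $Z^{k+1}-Z^k=O(k^{-1}\ln^5k)$.

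Replacing $G_k,z^k,Z^k$ by $G,z(\tau),Z(\tau)$ therefore costs $O(k^{-\epsilon})$, which proves the equation in (10). The bound in (10) follows by pairing that equation with $Q^{-1}Z$ and using $\langle Z,u\rangle\le0$. ∎

### 4.2 Convergence of the Multipliers

The next lemma allows arbitrary constants $c_r>0$. We will apply it on two different time scales.

**Lemma 2.** *Suppose that $Q\succeq0$ and that (5) has a solution. Let $z$ be locally Lipschitz, let $\lambda=m(z)$, and suppose that $\dot z=Q\lambda-\theta+\xi$ with $\int^\infty\|\xi\|<\infty$. Then $\lambda(\tau)$ converges to a solution $\nu^*$ of (5), and $\mathrm{KL}(\nu^*,\lambda(\tau))\to0$.*

*Proof.* Let $\nu$ be any solution and put $E=\mathrm{KL}(\nu,\lambda)$. Each term of $E$ is at least $\lambda_r/2-\nu_r\ln2$, so $\|\lambda\|\le C(1+E)$. By (7) and the convexity of $D$,

$$\dot E=\langle\nu-\lambda,\nabla D(\lambda)+\xi\rangle\le-\big(D(\lambda)-D(\nu)\big)+C(1+E)\|\xi\|.\tag{12}$$

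By Gronwall's inequality, $E$ and $\lambda$ are bounded. Then (12) shows that $E$ converges and that $D(\lambda)-D(\nu)$ is integrable.

Hence $\lambda(\tau_n)$ tends to a solution $\nu^*$ along some sequence $\tau_n\to\infty$. The function $\mathrm{KL}(\nu^*,\lambda(\tau))$ converges, and it tends to zero along $\tau_n$. Its limit is therefore zero, and $\lambda(\tau)\to\nu^*$. ∎

## 5 Convergence Properties on Separable Data

### 5.1 The Limit Objective

**Theorem 1 (Limit objective).** *At every $x$ satisfying Assumption 2, and for every initialization,*

$$\lambda(\tau)\to\bar\lambda(x),\qquad\frac{y_K}{\ln K}\to\bar w,\qquad\Phi_K(x)\to\Phi(x)\in[0,\infty].$$

*Proof.* By Lemmas 1 and 2, $\lambda$ tends to a solution $\nu^*$ of (5). For any other solution $\nu$, we have $A^\top(\nu-\nu^*)=0$ and $\theta^\top(\nu-\nu^*)=0$. Hence $\langle\nu-\nu^*,z(\tau)\rangle=0$, and (7) gives

$$H(\nu)-H(\nu^*)=\mathrm{KL}(\nu,\lambda)-\mathrm{KL}(\nu^*,\lambda)\ge-\mathrm{KL}(\nu^*,\lambda)\to0.$$

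So $\nu^*=\bar\lambda$. Integrating (9) gives the second limit, and (8) gives the third. ∎

**Corollary 1.** *Suppose that the training set is separable. If $p=1$, then $\varphi_K/\ln K\to\sum_j\chi_j(\bar w)$. If $p>1$, then $y_K/\ln K\to w_0$ and $\varphi_K/\ln K\to\sum_j\chi_j(w_0)$. The sums run over $\mathcal D_{\rm val}$.*

*Proof.* For $p\ge1$, $\chi_j$ is positively homogeneous and $\ell_j(Ay)-\chi_j(y)$ is bounded. It remains to find the direction when $p>1$.

The map $I-b_k\nabla_yf$ is nonexpansive and $\nabla_yF$ is bounded. So $y_K$ stays within $C\sum_kk^{-p}<\infty$ of the iterates obtained by deleting $F$. Theorem 1, with no validation examples, applies to those iterates. ∎

### 5.2 Towards Global and Local Minima

**Theorem 2 (Uniform rate).** *Let $\mathcal X\subset\mathcal U$ be compact, with $Q\succ0$ on $\mathcal X$, and put $s=Q\bar\lambda-\theta$. Uniformly for $x\in\mathcal X$ and $\tau\ge2$,*

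$$\|\lambda(\tau)-\bar\lambda\|\le C\frac{\ln\tau}{\tau},\qquad\|z(\tau)-\tau s\|\le C\ln\tau.\tag{13}$$

*Consequently:*

1. *On every set $\{x\in\mathcal X:\Phi(x)\le M\}$ with $M<\infty$, we have $\sup|\Phi_K-\Phi|=O(\ln\ln K/\ln K)$.*
2. *If $x_K$ minimizes $\Phi_K$ over $\mathcal X$ up to an error tending to zero, every limit point of $(x_K)$ minimizes $\Phi$ over $\mathcal X$.*
3. *If $x_K$ does so only within a ball of fixed radius around $x_K$, every limit point is a local minimizer of $\Phi$ on $\mathcal X$.*

*Proof.* Since $D$ is strongly convex, $\bar\lambda(x)$ is the only solution of (5) and is continuous in $x$. By (12), $\lambda$ is bounded uniformly in $x$ and $\tau$. In particular $\|z\|\le C(1+\tau)$.

Put $E(z)=\mathrm{KL}(\bar\lambda,m(z))$. By (7), $E$ is convex and $\nabla E=\bar\lambda-m$. Optimality of $\bar\lambda$ gives $\langle m(z)-\bar\lambda,s\rangle\ge0$ for every $z$, so $E$ is nonincreasing in the direction $s$.

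Given $T\ge2$, define $v$ by

$$m(v)=(1-1/T)\bar\lambda+m(0)/T.$$

Then $\|v\|\le C\ln T$ by (6), and $E(v)\le C/T$ because $\mathrm{KL}$ is convex in its second argument. The curve $\hat z=z-\tau s-v$ has derivative $-Q\nabla E(z)+\xi$, with $\xi=O(e^{-\epsilon\tau})$. Therefore

$$\frac{d}{d\tau}\frac{\hat z^\top Q^{-1}\hat z}{2}=\langle\nabla E(z),v+\tau s-z\rangle+\hat z^\top Q^{-1}\xi\le\frac CT-E(z)+Ce^{-\epsilon\tau}(1+\tau+\ln T).$$

Integration gives $\|\hat z(T)\|^2+\int_0^TE\le C\ln^2T$. This proves the second bound in (13).

It also gives a time $\tau_1\in[T/4,T/2]$ at which $E\le C\ln^2T/T$. Integrating (12) from $\tau_1$ to $T$, we find $\tau_2\in[T/2,T]$ with

$$D(\lambda(\tau_2))-D(\bar\lambda)\le C\ln^2T/T^2.$$

The same bound holds at time $T$, because

$$\frac d{d\tau}D(\lambda)=-\big\langle\nabla D,\nabla^2G\,(\nabla D+\xi)\big\rangle\le C\|\xi\|.$$

Strong convexity now gives the first bound in (13).

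Statement 1 follows from (8), since the slacks are bounded away from zero on a sublevel set. Equations (8) and (13) also give $\Phi_K(x_K)\to\Phi(\bar x)$ in $[0,\infty]$ along any subsequence with $x_K\to\bar x$. Passing to the limit in the inequalities that define $x_K$ proves statement 2. Doing so on a ball of half the radius around $\bar x$ proves statement 3. ∎

## 6 Hypergradients and Stationarity

Fix $\bar x\in\mathcal U$ with $Q(\bar x)\succ0$ and $\Phi(\bar x)<\infty$. No slack vanishes, so $s\ge0$ and $s_r\bar\lambda_r=0$. At $\bar x$, divide the rows into

$$P=\{r:\bar\lambda_r>0\},\qquad B=\{r:\bar\lambda_r=s_r=0\},\qquad N=\{r:s_r>0\}.$$

We call the rows in $B$ *degenerate*.

For $J\subseteq B$, let $\lambda^J(x)$ be the vector supported on $P\cup J$ with $(Q\lambda^J-\theta)_{P\cup J}=0$. Then $\lambda^J(\bar x)=\bar\lambda(\bar x)$, and the *pieces* $\Phi^J=\Gamma\circ\lambda^J$ are $C^1$ near $\bar x$. At each nearby point, $\Phi$ equals one of them.

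Eliminating the rows in $P$ leads to

$$L=Q_{BP}Q_{PP}^{-1},\qquad\Sigma=Q_{BB}-LQ_{PB}\succ0,\qquad\delta=\theta_B-L\theta_P.$$

Since $\delta=-(Q\lambda^\emptyset-\theta)_B$, we have $\delta(\bar x)=0$. With everything evaluated at $\bar x$, put

$$g=Q'\bar\lambda,\qquad\hat g=g_B-Lg_P=-\delta',\qquad U(q)=\big(-Q_{PP}^{-1}(g_P+Q_{PB}q),\ q,\ 0\big),$$

where $q\in\mathbb R^B$ and the blocks are ordered $P,B,N$. Differentiating the equations for $\lambda^J$ gives $(\lambda^J)'(\bar x)=U(q^J)$, where

$$q^J_r=0\quad(r\in B\setminus J),\qquad(\hat g+\Sigma q^J)_r=0\quad(r\in J).\tag{14}$$

Along the trajectory with parameter $x$, define

$$\eta=z_B-L(x)z_P,\qquad\zeta=Z_B-L(x)Z_P,\qquad q=-\mathrm{diag}(\lambda_B)\,\zeta,\qquad\omega=1+\|Z_P\|+\|q\|.$$

In this section $o(\cdot)$ refers to the joint limit $(x,\tau)\to(\bar x,\infty)$. Matrices written without an argument are evaluated at $\bar x$.

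**Lemma 3.** *The following relations hold.*

(a) *$\dot\eta=\Sigma(x)\lambda_B-\delta(x)+O(e^{-\epsilon\tau})$. For $r\in B$ we have $\lambda_r=\kappa_re^{-\eta_r}$, where*

$$\kappa_r=\bar\kappa_r+O\big(\|x-\bar x\|+\|\lambda-\bar\lambda(\bar x)\|\big)$$

*for a constant $\bar\kappa_r>0$.*

(b) *$\dot\zeta=\hat g+\Sigma q+o(\omega)$.*

(c) *There are constant matrices $W\succ0$ and $M$ such that $R=g_P-Q_{PP}WZ_P+Mq$ satisfies*

$$\dot Z_P=R+o(\omega),\qquad u=U(q)+O(\|R\|)+o(\omega).\tag{15}$$

*Proof.* By (13), $\lambda\to\bar\lambda(\bar x)$, and $\lambda_N=O(e^{-\epsilon\tau})$ uniformly near $\bar x$. By (10), $Z=O(\tau)$.

Subtracting $L(x)$ times the $P$-rows of (9) from its $B$-rows gives the equation in (a). Next, $\kappa_r=\lambda_re^{z_r}e^{-(L(x)z_P)_r}$. By (6), both $\lambda_re^{z_r}$ and $z_P$ are smooth functions of $\lambda$ near $\bar\lambda(\bar x)$, and the former is positive there. This proves (a).

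On hard rows $u_r=-\lambda_rZ_r$. On the rows of a soft example $j$,

$$u_r=-\lambda_rZ_r+\frac{\lambda_r}{c}\sum_{l\in I_j}\lambda_lZ_l.$$

The product $\lambda_rZ_r$ is $O(\omega)$ on $P$, equals $-q_r+o(\omega)$ on $B$, and is $o(1)$ on $N$. Hence

$$u_N=o(\omega),\qquad u_B=q+o(\omega),\qquad u_P=-WZ_P+M_1q+o(\omega)$$

for a constant matrix $M_1$. The matrix $W$ is $\mathrm{diag}(\bar\lambda_P)$ minus the rank-one matrix $\bar\lambda\bar\lambda^\top/c$ on each soft block. It is positive definite by the Cauchy–Schwarz inequality, since $\bar\lambda_{[j]}<c$.

Equation (10) now reads $\dot Z=g+Qu+o(\omega)$. The same elimination as before gives (b). The $P$-rows give (c), with $M=Q_{PP}M_1+Q_{PB}$. ∎

The limit of the hypergradients depends on a second quadratic program. Let

$$\nu=\arg\min_{\nu\in\mathbb R^B,\ \nu\ge0}\ \tfrac12\nu^\top\Sigma\nu-\mathbf 1^\top\nu,\qquad\pi_J=\frac{\det(\Sigma_{JJ})\prod_{r\in J}\nu_r}{\det(I+\mathrm{diag}(\nu)\Sigma)}.\tag{16}$$

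Empty products and determinants equal $1$. The weights $\pi_J$ are nonnegative, and they sum to one by the expansion in principal minors.

**Theorem 3 (Convergence of hypergradients).** *At every $\bar x$ with $Q(\bar x)\succ0$ and $\Phi(\bar x)<\infty$,*

$$\nabla\Phi_K(\bar x)\ \longrightarrow\ \sum_{J\subseteq B}\pi_J\nabla\Phi^J(\bar x).$$

*The limit is $\nabla\Phi(\bar x)$ if $B=\emptyset$, and it is the mean of the gradients of the two pieces if $|B|=1$.*

*Proof.* Set $x=\bar x$, and introduce the time $t=\ln\tau$ and the variable $\tilde\eta=\eta-t\mathbf 1$. By (13), $\tau\lambda_B=O(t)$ and $\kappa_r-\bar\kappa_r=O(te^{-t})$. Hence $\tau\lambda_r=\bar\kappa_re^{-\tilde\eta_r}+O(t^2e^{-t})$, and Lemma 3(a) becomes

$$\frac{d\tilde\eta}{dt}=\Sigma\,\big(\bar\kappa_re^{-\tilde\eta_r}\big)_{r\in B}-\mathbf 1+O(t^2e^{-t}).$$

This is the flow of Lemma 2 with all rows hard and with data $(\Sigma,\mathbf 1,\bar\kappa)$. Therefore $\tau\lambda_B\to\nu$.

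Since $\zeta=O(\tau)$, the vector $q$ is bounded. The matrix $Q_{PP}W$ has positive eigenvalues, so the first relation in (15) shows that $Z_P$ is bounded too. Thus $o(\omega)=o(1)$.

For $v=\zeta/\tau$ we have $q=-\mathrm{diag}(\nu)v+o(1)$, and Lemma 3(b) gives

$$\frac{dv}{dt}=\hat g-\big(I+\Sigma\,\mathrm{diag}(\nu)\big)v+o(1).$$

The eigenvalues of $I+\Sigma\,\mathrm{diag}(\nu)$ are at least $1$, so $v$ converges. It follows that $q$ tends to the solution $\bar q$ of

$$\bar q_r+\nu_r(\hat g+\Sigma\bar q)_r=0,\qquad r\in B.\tag{17}$$

By (15) again, $Z_P$ converges, $R\to0$ and $u\to U(\bar q)$.

Row $r$ of (17) is the first kind of equation in (14) plus $\nu_r$ times the second kind. System (14) has determinant $\det\Sigma_{JJ}$. Expanding the determinants in Cramer's rule linearly in each row therefore gives $\bar q=\sum_J\pi_Jq^J$.

Since $U$ is affine, $u\to\sum_J\pi_J(\lambda^J)'(\bar x)$. The result follows from $\Phi_K'=\langle\nabla\Gamma_K(\lambda),u\rangle$. If $|B|=1$, then $\nu\Sigma=1$ and both weights equal $1/2$. ∎

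Stationary points move with $K$, so they require the joint limit. We write $\partial\Phi$ for the Clarke subdifferential.

**Theorem 4 (Stationarity).** *Suppose that $Q(\bar x)\succ0$, $\Phi(\bar x)<\infty$ and $|B|\le1$. Then*

$$\mathrm{dist}\big(\nabla\Phi_K(x),\partial\Phi(\bar x)\big)\to0\qquad\text{as }(x,K)\to(\bar x,\infty).$$

*In particular, if $\nabla\Phi_K(x_K)\to0$ and $\bar x$ is a limit point of $(x_K)$, then $0\in\partial\Phi(\bar x)$.*

*Proof.* Suppose that $|B|=1$. The case $B=\emptyset$ is the same argument with $q$ omitted. Write $\delta=\delta(x)=o(1)$, and define

$$\rho=\frac{\delta}{1-e^{-\delta\tau}},\qquad\sigma=\frac{\delta}{e^{\delta\tau}-1},$$

both read as $1/\tau$ when $\delta=0$. These functions are positive and $o(1)$. They satisfy $\dot\rho=-\sigma\rho$ and $\rho+\sigma=\delta\coth(\delta\tau/2)\ge2/\tau$.

We first determine $\lambda_B$. Let $\xi$ be the error term in the equation of Lemma 3(a). Then

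$$\frac d{d\tau}\exp\Big(\eta+\delta\tau+\int_\tau^\infty\xi\Big)=\big(\Sigma\bar\kappa+o(1)\big)e^{\delta\tau}.$$

In the joint limit $\int_0^\tau e^{\delta t}dt\to\infty$, while any fixed initial interval contributes a bounded amount. Integration thus gives $e^\eta=(\Sigma\bar\kappa+o(1))/\rho$, that is, $\Sigma\lambda_B=(1+o(1))\rho$.

We may therefore redefine $q$ as $-\rho\zeta/\Sigma$, with $\omega$ and $R$ changed accordingly, and Lemma 3(b) and (c) remain valid. Since $q^\emptyset=0$ and $q^B=-\hat g/\Sigma$,

$$\dot q=\sigma(q^\emptyset-q)+\rho\big(q^B-q+o(\omega)\big).$$

In particular $\dot q=o(\omega)$, so $\dot R=-Q_{PP}WR+o(\omega)$.

Let $\Delta_1$ be the distance from $q$ to the segment between $q^\emptyset$ and $q^B$, and let $\Delta_2=\|Q_{PP}^{-1/2}R\|$. For a constant $\gamma>0$,

$$\dot\Delta_1\le(\rho+\sigma)\big(-\Delta_1+o(\omega)\big),\qquad\dot\Delta_2\le\gamma\big(-\Delta_2+o(\omega)\big).$$

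Put $\Delta=\max(\Delta_1,\Delta_2)$, so that $\omega\le C(1+\Delta)$. Given $\alpha>0$, we can choose a neighborhood of $\bar x$ and a time $\tau_0$ such that $\dot\Delta\le-\Delta/\tau$ whenever $\tau\ge\tau_0$ and $\Delta\ge\alpha$. Hence

$$\Delta(\tau)\le\max\{\alpha,\ \Delta(\tau_0)\tau_0/\tau\}.$$

As $\Delta(\tau_0)$ is bounded on that neighborhood, $\Delta=o(1)$.

By (15), $u$ approaches the segment between $(\lambda^\emptyset)'(\bar x)$ and $(\lambda^B)'(\bar x)$. This holds for every direction of differentiation. So the gradients $\nabla\Phi_K(x)$ stay bounded in the joint limit, and comparing support functions shows that their limit points lie between $\nabla\Phi^\emptyset(\bar x)$ and $\nabla\Phi^B(\bar x)$.

It remains to identify this segment with $\partial\Phi(\bar x)$. Near $\bar x$, we have $\Phi=\Phi^B$ where $\delta\ge0$ and $\Phi=\Phi^\emptyset$ where $\delta\le0$. If $\nabla\delta(\bar x)\ne0$, both pieces occur on open sets accumulating at $\bar x$. If $\nabla\delta(\bar x)=0$, then $\hat g=0$ in every direction and the two gradients coincide. ∎

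For several tasks, Theorem 4 can be applied to each task separately. One degenerate row per task then suffices to place $0$ in the sum of the tasks' Clarke subdifferentials.

## 7 Discussions

### 7.1 Comparison with the Optimistic Model

With two classes each example has one row, and any rows can be realized up to an isometry.

**Example 1.** Take one training row and one validation row, both of unit length, with inner product $x\in(-1,1)$. Then $\varphi_{\rm rel}\equiv0$. Solving (5) gives

$$\Phi(x)=\frac{(1-p-x)_+}{c(1-x^2)}\quad(p<1),\qquad\Phi(x)=-\ln\Big(1-\frac{(-x)_+}{c(1-x^2)}\Big)_+\quad(p=1).$$

At $p=1$, the validation loss tends to a positive limit for every $x<0$, although one classifier fits both examples. Whenever this limit is finite, it depends on the step size $c$. So the UL objective convergence property of [1] does not extend to this setting, even with $\varphi_{\rm rel}$ in place of $\varphi$. This is consistent with [1], whose theorems assume that the LL minimum is attained.

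Unlike $\varphi_{\rm rel}$, the function $\Phi$ measures performance on unseen examples. Let $\bar w^{-j}$ solve (4) with validation example $j$ deleted, and put $a_{\max}=\max_r\|a_r\|$.

**Proposition 1.** *Under Assumption 2,*

$$\sum_{j\in\mathcal D_{\rm val}}\chi_j(\bar w^{-j})\le c\,a_{\max}^2\,\Phi(x).$$

*For $p<1$, the number of leave-one-out errors is therefore at most $c\,a_{\max}^2\Phi(x)/(1-p)$. If $Q\succ0$, then $\Phi(x)=0$ exactly when the training-only classifier $w_0$ has all validation margins at least $1-p$.*

*Proof.* We may assume $\Phi(x)<\infty$, so that $A\bar w\ge\theta$. Let $\Psi$ be the sum of the penalties and constraint indicators in (4), omitting example $j$. The optimality conditions give

$$\bar w^{-j}=\mathrm{prox}_\Psi(0),\qquad\bar w=\mathrm{prox}_\Psi\Big(\sum_{r\in I_j}\bar\lambda_ra_r\Big).$$

By nonexpansiveness, $\|\bar w-\bar w^{-j}\|\le a_{\max}\bar\lambda_{[j]}$. Hence $\chi_j(\bar w^{-j})\le a_{\max}^2\bar\lambda_{[j]}$. Now sum over $j$ and use $\sum_j\bar\lambda_{[j]}\le c\,\Phi(x)$. Each error contributes at least $1-p$ to the sum.

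If $Q\succ0$, then $\Phi(x)=0$ exactly when the training-only dual solution, extended by zeros, solves (5). This happens exactly when $\nabla D=Aw_0-\theta$ is nonnegative on the validation rows. ∎

At $p=1$ no bound of this form on the number of errors is possible. In Example 1, $\Phi(x)\to0$ as $x\uparrow0$, while $w_0$ misclassifies the only validation example. This gives a reason to use an exponent below $1$.

### 7.2 Sharpness of the Results

**Example 2 (Counter-Example).** Take $p=1$ and $b_k=b$, with $b$ and $c$ small, and let $|x|\le c$. The training row is $a_1=(1,0,0)$, and the validation rows are $a_2=(0,1,0)$ and $a_3=(-x,2,1)$. The optimality conditions of (5) give

$$\bar\lambda=\big(1+x_+^2/5,\ 0,\ x_+/5\big),\qquad\Phi(x)=-\ln\Big(1-\frac{x_+}{5c}\Big).$$

At $x=0$ both validation rows are degenerate, and $\partial\Phi(0)=[0,1/(5c)]$.

By (13), $z_1$ is uniformly bounded. Put $\eta=z_3+xz_1$. Up to errors $O(e^{-\epsilon\tau})$, equation (9) gives

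$$\dot z_2=\lambda_2+2\lambda_3,\qquad\dot\eta=2\lambda_2+5\lambda_3-x,$$

where $\lambda_r=c/(1+e^{z_r})$ for $r=2,3$. Dropping $2\lambda_3$ from the first equation yields $z_2\ge\ln\tau-C$. So $\lambda_2\le C_0/\tau$ for $\tau\ge1$, with $C_0$ independent of $x$. Subtracting twice the first equation from the second then yields $z_3\ge2\ln\tau-x\tau-C$.

*The rate in Theorem 2 is sharp.* Let $T=\ln K$ and $\hat x_K=\ln T/T$. At $x=\hat x_K$, both $z_2(T)$ and $z_3(T)$ are at least $\ln T-C$. Hence

$$\varphi_K(\hat x_K)=O\Big(\frac1{\ln K}\Big),\qquad\text{whereas}\qquad\Phi(\hat x_K)\sim\frac{\ln\ln K}{5c\ln K}.$$

*Theorem 4 fails with two degenerate rows.* Let $x=n\hat x_K$ with $n=4C_0+2$. Since $\lambda_3e^\eta\le ce^{xz_1}$,

$$\frac d{d\tau}e^\eta\le\Big(\frac{2C_0}\tau-x+Ce^{-\epsilon\tau}\Big)e^\eta+5c\,(1+O(x)).$$

Apply Gronwall's inequality on $[1,T]$. The initial value and the forcing on $[1,T/2]$ contribute $O(T^{2C_0+1}e^{-xT/2})=O(1)$. Since $xT\to\infty$, the forcing on $[T/2,T]$ contributes $(5c+o(1))/x$. Therefore

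$$\varphi_K(n\hat x_K)\ge(1-o(1))\,\frac{n\hat x_K}{5c}.$$

By the mean value theorem, there are points $x_K\in(\hat x_K,n\hat x_K)$ with

$$\liminf_K\varphi_K'(x_K)\ge\frac n{n-1}\cdot\frac1{5c}>\max\partial\Phi(0).$$

At $x=0$, on the other hand, (16) gives $\nu=(1,0)$, and Theorem 3 yields $\varphi_K'(0)\to0$.

Now add a second task as in Example 1, with an inner product that is affine in $x$ and slightly negative at $0$. Choose it so that its limit objective has slope $-\beta$ at $0$, where $1<5c\beta<n/(n-1)$. This task has no degenerate row, so Theorem 4 applies to it. For large $K$, the total hypergradient is negative at $0$ and positive at $x_K$. The total unrolled objective therefore has local minimizers converging to $0$, which is not a Clarke stationary point of the total limit objective.

### 7.3 Extension to Arbitrary Data

For $p=1$, separability can be removed. Let $I^0$ be the set of training rows that vanish on every $w$ whose training margins are all nonnegative, and let $V$ be their span. Adding one witness for each remaining training row gives a vector $w^\circ\in V^\perp$ with margin at least $1$ on all of those rows.

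Let $\ell_i^0$ and $f^0$ be the training losses with all rows outside $I^0$ deleted. On $V$, the function $f^0$ has a positive definite Hessian. It is also coercive there. Indeed, if $v\in V$ has nonnegative margins on $I^0$, then all training margins of $v+tw^\circ$ are nonnegative for large $t$, and this forces $v=0$.

Let $\hat y$ minimize $f^0$ on $V$. We define *reduced data* by deleting the rows in $I^0$ and projecting the other rows onto $V^\perp$, which gives a matrix $\hat A$. Put $d_r=\langle a_r,\hat y\rangle$ on all remaining rows, and $c_r=be^{-\ell_i^0(A\hat y)}$ on the remaining training rows $r\in I_i$.

**Theorem 5.** *Let $p=1$. For every data set, $\varphi_K\to\Gamma(\bar\lambda)$, where $\bar\lambda$ minimizes $H(\lambda)+\langle d,\lambda\rangle$ among the solutions of (5) for the reduced data.*

*Proof.* The reduced data satisfy Assumption 2. We have $f\ge f^0$ and $\inf f=f^0(\hat y)$. Repeat the proof of (11) with $f-\inf f$ in place of $f$ and with $v=\hat y+w^\circ\ln K$. This gives $f(y_k)-\inf f=O(k^{-1}\ln^2k)$.

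Both $f^0(y_k)-f^0(\hat y)$ and $f(y_k)-f^0(y_k)$ obey the same bound. So the projection of $y_k$ onto $V$ is $\hat y+O(k^{-1/2}\ln k)$, and $e^{-\langle a_r,y_k\rangle}=O(k^{-1}\ln^2k)$ on the remaining training rows.

Put $z=\hat Ay+d-\tau\theta$. On all remaining rows, $\langle a_r,y_k\rangle=z^k_r+\theta_r\ln k+O(k^{-\epsilon})$. For training examples, $\ell_i(Ay_k)=\ell_i^0(A\hat y)+O(k^{-\epsilon})$. Multiplying (2) by $\hat A$ removes the rows in $I^0$, and as in Lemma 1 we obtain

$$\dot z=\hat A\hat A^\top m(z)-\theta+O(e^{-\epsilon\tau}).$$

Lemma 2 and the proof of Theorem 1 now apply. The only change is that $\langle\nu-\nu^*,z\rangle=\langle\nu-\nu^*,d\rangle$. Finally, $\varphi_K=\Gamma(m(z^K))+o(1)$ because each $\ell_j$ is Lipschitz. ∎

## 8 Conclusions

For softmax regression, the objective that BDA minimizes at long horizons is an explicit function of max-margin multipliers. This function distinguishes between representations when the optimistic value does not. For independent features it also governs the limits of minimizers, hypergradients and, under the stated condition, stationary points. The weight $1/k$ used in [1] separates a regime in which the limiting direction ignores the validation set from one in which the limit objective bounds leave-one-out errors.

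The results are asymptotic in $K$ and we report no experiments. Example 2 shows that convergence can be very slow near kinks. The behavior of the hypergradients for linearly dependent features remains open.
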